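# A sharp threshold for root-N estimation of zero inflation in clustered probit data with a Gaussian covariate and an unspecified sub-Gaussian random intercept

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surveys that put several yes/no questions to each subject often include subjects who can only answer "no." Fulton, Liu, Haynie and Albert (2015) estimate the susceptible fraction $p$ from a probit model with a normal random intercept. This paper asks when normality can be dropped without losing the root-$N$ rate. We consider a fixed number $J\ge2$ of questions and one standard normal subject-level covariate. The regression coefficients are unknown and bounded, and the slope is at least $s>0$. The random intercept is independent of the covariate and is known only to have sub-Gaussian tails of scale $\sigma$. Under the probit link, the minimax mean squared error for $p$ has order $1/N$ if and only if
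$$s^2>\sigma^2+\frac1{J-1}.$$
Strictly below this threshold a power of $N$ is lost, even if the coefficients are known and the intercept density is log-concave and nearly normal. We bound that power from both sides but do not determine it. Under the logit link, the minimax mean squared error is $N^{-2s^2/(2s^2+\sigma^2)+o(1)}$ for every fixed $J\ge 2$. The two random intercept variances simulated by Fulton et al. lie on opposite sides of the probit threshold.

## 1. Introduction

Questionnaires on health behavior are often completed by people to whom the questions do not apply. In the NEXT Generation Health Study, for instance, students who were not dating appear to have denied every item on dating violence. Such a structural zero looks the same as the record of a susceptible subject with a very low propensity to answer "yes." An estimate of the susceptible fraction $p$ therefore depends on what is assumed about low propensities.

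Parametric models for zero inflation are well developed [Lambert (1992); Hall (2000)]. Diop, Diop and Dupuy (2011) and Tomo, Eguchi and Yoneoka (2026) studied their identifiability for a single binary response. When there is no covariate and the heterogeneity is unrestricted, the zero class cannot be recovered [Link (2003); Holzmann, Munk and Zucchini (2006)]. Cui and Xu (2026) showed that item parameters are then generically unidentified as well. An unbounded covariate restores identification "at infinity" [Chamberlain (1986)], since $p$ is the limit of the response curve. With one response this is cure rate estimation from current status data, for which Sen and Tan (2007) studied tail averages that converge more slowly than root-$N$. Lewbel (1997) used inverse density weighting in binary choice models, and Khan and Tamer (2010) showed that the rates of such estimators depend on the relative tails of the covariate and the error. We know of no earlier result that says how repeated responses change the attainable rate for $p$.

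Fulton et al. (2015) introduced subject-level zero inflation for clustered binary data. They proposed a maximum-likelihood (ML) estimator with a normal random intercept, and generalized estimating equations (GEE) with a probit marginal mean. They also stressed that parametric assumptions on the susceptible class are fundamental. Within the probit random intercept model, both of their approaches rely on normality. Indeed, dividing characteristic functions shows that the marginal mean is a probit curve only if the intercept is normal or degenerate.

In this paper we keep the design of their simulation study and replace normality by a tail bound. We determine exactly when the root-$N$ rate survives. The main difference from the single-response problem is that a subject who gives both a "yes" and a "no" is certainly susceptible. We find an exact identity that recovers $p$ from these subjects alone, and it yields a root-$N$ estimator when $s^2>\sigma^2+1/(J-1)$. A lower bound shows that no estimator attains that rate otherwise. For the logit link we obtain the exact minimax exponent, which is always slower than root-$N$ and does not depend on $J\ge2$.

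Section 2 states the results and constructs the estimators. Section 3 proves the lower bounds. Section 4 applies them to the simulation design and the data example of Fulton et al., and Section 5 is a discussion.

## 2. Method

We observe $N$ independent copies of $(X,\mathbf Y)$, where $X$ is real, $\mathbf Y\in\{0,1\}^J$ and $J\ge2$. The latent class $Z\sim\text{Bernoulli}(p)$, the random intercept $b\sim G$ and the covariate $X$ are mutually independent. Given these, the responses are independent with
$$\Pr(Y_j=1\mid X,b,Z)=Z\,F(\alpha_j+\gamma X+b).$$
Here $F$ is either the standard normal c.d.f. $\Phi$, with density $\phi$, or the logistic c.d.f. $\Lambda$.

Fix $\sigma>0$, $0<s<\bar s$, $A>0$ and $M\ge2$. Let $\mathcal P$ be the class of models that satisfy:

- **(C1)** $0\le p\le1$, $|\alpha_j|\le A$ and $s\le\gamma\le\bar s$.
- **(C2)** $\Pr(|b|>t)\le M\exp\{-t^2/(2\sigma^2)\}$ for all $t\ge0$.
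- **(C3)** $X$ has a density $f\ge\phi/M$.

All of $p,\boldsymbol\alpha,\gamma,G$ and $f$ are unknown, and $G$ need not have a density. Define
$$R_N=\inf_{\hat p}\sup_{\mathcal P}E(\hat p-p)^2,\qquad \kappa=\frac{s^2}{\sigma^2+1/(J-1)}.$$
The positive constants $c$ and $C$ may change from line to line. They depend only on $(J,\sigma,s,\bar s,A,M)$ and on auxiliary choices that are held fixed.

**Theorem 1 (Probit link).** *Let $F=\Phi$. The following hold for all large $N$.*

*(a) If $\kappa>1$, then $c/N\le R_N\le C/N$.*

*(b) If $\kappa=1$, then $e^{c\sqrt{\log N}}/N\le R_N\le e^{C\sqrt{\log N}}/N$.*

*(c) If $\kappa<1$ and $\rho=(1-\kappa)/(1-\kappa+2s^2)$, then*
$$N^{-1/(1+\rho\sigma^2)}e^{-C\sqrt{\log N}}\le R_N\le N^{-2\kappa/(1+\kappa)}e^{C\sqrt{\log N}}.$$

*In particular, $NR_N$ is bounded if and only if $s^2>\sigma^2+1/(J-1)$.*

**Theorem 2 (Logit link).** *If $F=\Lambda$, then $R_N=N^{-2s^2/(2s^2+\sigma^2)+o(1)}$.*

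We prove the lower bounds on a much smaller class. In it, $f=\phi$, $\gamma=s$ and $\boldsymbol\alpha$ are known, and $G$ has a smooth log-concave density within a factor $1\pm\epsilon$ of the $N(0,\sigma^2)$ density, for any fixed $\epsilon>0$. The vector $\boldsymbol\alpha$ may be any point allowed by (C1), except in Theorem 1(b), where we take $\alpha_j=-A$.

The rest of this section proves the upper bounds. It is convenient to work on the scale of the covariate. Put
$$\nu=1/\gamma,\qquad d_j=(\alpha_1-\alpha_j)/\gamma,\qquad \theta=-(\alpha_1+b)/\gamma,$$
and let $H$ be the law of $\theta$. Then $d_1=0$, and $\eta=(\nu,d_2,\dots,d_J)$ lies in the box $\mathcal E=[1/\bar s,1/s]\times[-2A/s,2A/s]^{J-1}$. By (C2),
$$\Pr(|\theta|>t)\le M\exp\{-(st-A)_+^2/(2\sigma^2)\}.\tag{2.1}$$
For a response pattern $y$, let $|y|$ be its number of ones and let $\pi_y(x)=\Pr(\mathbf Y=y\mid X=x)$. For $y\ne0$ this is a convolution,
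$$\pi_y=p\,K_y^\eta*H,\qquad K_y^\eta(x)=\prod_{j=1}^J F\Big(\frac{x-d_j}\nu\Big)^{y_j}\Big\{1-F\Big(\frac{x-d_j}\nu\Big)\Big\}^{1-y_j}.\tag{2.2}$$

### 2.1. Estimation of weighted integrals

Our estimators are built from integrals $\int w(x)\pi_y(x)\,dx$. Divide the line into intervals of length $h\le1$ and choose a cutoff $L$. For $|x|\le L$, let $\hat\pi_y(x)$ be the proportion with pattern $y$ among the subjects whose covariate lies in the same interval as $x$. Set $\hat\pi_y(x)=0$ if that interval is empty or if $|x|>L$. Integrating $\hat\pi_y$ is a binned form of inverse density weighting [Lewbel (1997)].

**Lemma 1.** *Let $w_\xi(x)$ be smooth in $(\xi,x)$, where $\xi$ ranges over a fixed nondegenerate compact box in $\mathbb R^n$. Suppose that every mixed derivative $w=\partial_\xi^r w_\xi$ with $r\in\{0,1\}^n$ satisfies*
$$\{|w(x)|+w(x)^2\}\sup_{|u-x|\le1}\{\pi_y(u)+|\pi_y'(u)|\}\le e(x),$$
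*where $\sup e+\int e\le C$. Put $V=N^{-1}\int_{-L}^Le(x)\exp\{(|x|+1)^2/2\}\,dx$. Then*
$$E\sup_\xi\Big\{\int w_\xi(\hat\pi_y-\pi_y)\Big\}^2\le C\Big\{V+\frac{V^2}{h^2}+h^2+\Big(\int_{|x|>L}e\Big)^2\Big\}.$$

*Proof.* A smooth function $D$ on the box satisfies $\sup D^2\le C\sum_r\int(\partial^rD)^2$, by the one-dimensional inequality applied in each coordinate. It therefore suffices to prove the bound for a single weight $w$. The region $|x|>L$ contributes the last term, so we may take $w=0$ there.

For an interval $I$, let $P_I=\Pr(X\in I)$ and $e_I=\int_{I\cap[-L,L]}e$. Let $n_I$ be the number of subjects in $I$, and let $\bar\pi_I$ be the average of $\pi_y(X_i)$ over them. By (C3), $P_I\ge ch\exp\{-(|x|+1)^2/2\}$ for every $x\in I$. Hence
$$\sum_I\frac{e_I}{NP_I}\le \frac{CV}h.$$
Writing $\hat\pi_I$ for the observed proportion in $I$, the error is
$$\sum_{n_I>0}(\hat\pi_I-\bar\pi_I)\int_Iw+\sum_{n_I>0}\int_Iw(\bar\pi_I-\pi_y)-\sum_{n_I=0}\int_Iw\pi_y .$$

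Given the covariates, the terms of the first sum are independent and centered. We have $(\int_Iw)^2\sup_I\pi_y\le he_I$ and $E\{1(n_I>0)/n_I\}\le2/(NP_I)$. So the first sum has second moment at most $CV$. The second sum is at most $h\int e$ in absolute value.

The third sum is at most $\sum_I e_I1(n_I=0)$ in absolute value. These indicators are negatively correlated, $\Pr(n_I=0)\le1/(NP_I)$, and $e_I\le Ch$. Its second moment is therefore at most $CV^2/h^2+CV$. ∎

### 2.2. Admissible weights for the probit link

Let $F=\Phi$ in Sections 2.2–2.4. Say that a function has *tails $(k,m)$* if it is bounded in absolute value by
$$C\exp\{C|x|-s^2(kx_-^2+mx_+^2)/2\},$$
uniformly in its parameters. Because $1/\nu\ge s$, the function $\Phi\{(x-d_j)/\nu\}$ and its derivatives have tails $(1,0)$. Its complement and the derivatives of the complement have tails $(0,1)$. Thus $K_y^\eta$ and each of its derivatives in $(x,\eta)$ have tails $(|y|,J-|y|)$.

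For $m\ge0$ let $\lambda_m=m/(1+m\sigma^2)$, so that $\kappa=s^2\lambda_{J-1}$. For fixed $m,D\ge0$ and all $x\ge0$,
$$E\exp\{-ms^2(x-\theta-D)_+^2/2\}\le C\exp\{Cx-s^2\lambda_mx^2/2\}.\tag{2.3}$$
To see this, cover the range of $\theta$ by $(-\infty,0]$, $(x,\infty)$ and the intervals $(t,t+1]$ with integer $0\le t\le x$. Apply (2.1) to each piece and use
$$\min_t\{m(x-t)^2+t^2/\sigma^2\}=\lambda_mx^2.$$

Both $\Phi(-u)$ and $\phi(u)$ are at most $\exp(-u_+^2/2)$. Hence $K_y^\eta$ and its first $x$-derivative are bounded by $C\exp\{-ms^2(x-D)_+^2/2\}$, with $m=J-|y|$ and $D=2A/s$. By (2.3) and its mirror image,
$$\pi_y\text{ and }\pi_y'\text{ have tails }(\lambda_{|y|},\lambda_{J-|y|})\quad\text{for }y\ne0.\tag{2.4}$$

Let $|y|=k\ge1$. Call a smooth family of weights *admissible for $y$* if it and its parameter derivatives have tails $((J-k-1)_+,\,k-1)$. The map $m\mapsto\lambda_m$ is increasing with slope at most one, so
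$$\lambda_k+(J-k-1)_+\ge\lambda_{J-1},\qquad\lambda_{J-k}+k-1\ge\lambda_{J-1}.$$
By (2.4), Lemma 1 applies to admissible weights with $e(x)=C\exp(C|x|-\kappa x^2/2)$.

With $\kappa_1=\min(\kappa,1)$, choose
$$h=N^{-\kappa_1/(1+\kappa_1)},\qquad L^2=\frac{2\log N}{1+\kappa_1}.$$
If $\kappa>1$, then $V\le C/N$, $h^2=1/N$, and the squared tail integral is at most $N^{-\kappa}e^{CL}\le C/N$. If $\kappa\le1$, both $V$ and the squared tail integral are at most $h^2e^{CL}$. Every admissible family therefore satisfies
$$E\sup_\xi\Big\{\int w_\xi(\hat\pi_y-\pi_y)\Big\}^2\le
\begin{cases}C/N,&\kappa>1,\\ N^{-2\kappa/(1+\kappa)}e^{C\sqrt{\log N}},&\kappa\le1.\end{cases}\tag{2.5}$$
It remains to recover $p$ and $\eta$ using admissible weights only.

### 2.3. An identity for the susceptible fraction

For $1\le k\le J-1$, let $K_k^\eta=\sum_{|y|=k}K_y^\eta$ and $c_k=\int K_k^\eta$. The number $c_k$ is finite, positive and smooth in $\eta$. Let $U_1,\dots,U_{J-1}$ be independent, where $U_k$ has density $K_k^\eta/c_k$, and put $U_0=-\infty$ and $U_J=+\infty$. Define
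$$S_k(x)=\Pr(x+U_k>0),\qquad w_k^\eta(x)=\frac{S_{k+1}(x)-S_{k-1}(x)}{c_k}.$$

**Lemma 2.** *The family $w_k^\eta$, $\eta\in\mathcal E$, is admissible for every pattern with $k$ ones. At the true $\eta$, and for every $H$,*
$$p=\sum_{1\le|y|\le J-1}\int w_{|y|}^\eta\,\pi_y.\tag{2.6}$$
*Replacing $\eta$ by $\tilde\eta\in\mathcal E$ in the weights changes the right-hand side by at most $Cp|\tilde\eta-\eta|$.*

*Proof.* For every real $t$,
$$\int w_k^\eta(x)K_k^\eta(x-t)\,dx=\Pr(t+U_k+U_{k+1}>0)-\Pr(t+U_{k-1}+U_k>0).$$
The sum over $k=1,\dots,J-1$ telescopes to one. Integrating against $pH(dt)$ gives (2.6).

For $1\le l\le J-1$ we have $S_l(x)=c_l^{-1}\int_{-x}^\infty K_l^\eta$. So $S_l$ has tails $(J-l,0)$, $1-S_l$ has tails $(0,l)$, and the same holds for their $\eta$-derivatives. These statements are trivial for $l=0$ and $l=J$. Admissibility follows by using the first for $x<0$ and the second for $x>0$.

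Finally, $\partial_\eta K_l^\eta$ is integrable uniformly in $\eta$, so $\partial_\eta w_k^\eta$ is uniformly bounded. Since $\sum_{|y|=k}\int\pi_y=pc_k$, the last claim follows. ∎

### 2.4. Estimating equations for the regression coefficients

By (2.2), all the $\pi_y$ are convolutions of the same unknown measure. We eliminate that measure using the commutativity of convolution, a device known in signal processing as the cross-relation method [Xu et al. (1995)].

Call two nonzero patterns $y,y'$ *neighbors* if they differ in one coordinate. Dots denote derivatives in $x$. For $t\in[0,1]$ and $\tilde\eta\in\mathcal E$, define
$$\Psi_{yy'}(t,\tilde\eta)=\int\ddot K_{y'}^{\tilde\eta}(t-x)\pi_y(x)\,dx-\int\ddot K_y^{\tilde\eta}(t-x)\pi_{y'}(x)\,dx.$$
Let $\|\Psi(\tilde\eta)\|$ be the maximum absolute value over $t$ and over neighbors. The weight on $\pi_y$ has tails $(J-|y'|,|y'|)$, as do its derivatives in $(t,\tilde\eta)$. It is admissible for $y$ because $|y'|=|y|\pm1$.

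**Lemma 3.** *Uniformly over $\mathcal P$ and $\tilde\eta\in\mathcal E$, we have $\Psi(\eta)=0$ and $\|\Psi(\tilde\eta)\|\ge cp|\tilde\eta-\eta|$.*

*Proof.* Integration by parts gives $\Psi_{yy'}(\cdot,\tilde\eta)=pD_{yy'}^{\tilde\eta,\eta}*H$, where
$$D_{yy'}^{\tilde\eta,\eta}=\dot K_{y'}^{\tilde\eta}*\dot K_y^\eta-\dot K_y^{\tilde\eta}*\dot K_{y'}^\eta.$$
This vanishes when $\tilde\eta=\eta$.

Suppose the inequality fails. Then there are $\tilde\eta_n\ne\eta_n$ and laws $H_n$ obeying (2.1) such that
$$|\tilde\eta_n-\eta_n|^{-1}D_{yy'}^{\tilde\eta_n,\eta_n}*H_n\to0\quad\text{on }[0,1]$$
for all neighbors. Pass to a subsequence along which $\eta_n\to\eta$, $\tilde\eta_n\to\tilde\eta$, and the direction of $\tilde\eta_n-\eta_n$ tends to a unit vector $u$. By (2.1), we may also assume that $H_n$ converges weakly to a probability measure $H$.

The map $\eta\mapsto\dot K_y^\eta$ is continuously differentiable into $L^1\cap L^\infty$. So the normalized kernels converge uniformly to
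$$D^\circ_{yy'}=\begin{cases}D_{yy'}^{\tilde\eta,\eta}/|\tilde\eta-\eta|,&\tilde\eta\ne\eta,\\ \partial_u\dot K_{y'}^\eta*\dot K_y^\eta-\partial_u\dot K_y^\eta*\dot K_{y'}^\eta,&\tilde\eta=\eta.\end{cases}$$
Hence $D^\circ_{yy'}*H=0$ on $[0,1]$.

Every term of $\dot K_y$ and of $\partial_u\dot K_y$ contains a Gaussian density factor. These functions are therefore entire and bounded on horizontal strips. It follows that $D^\circ_{yy'}*H$ is entire and vanishes identically. The characteristic function of $H$ is nonzero near the origin, so the Fourier transform of $D^\circ_{yy'}$ vanishes there.

Let $\mathcal K_y^\eta(\omega)=\int e^{i\omega x}\dot K_y^\eta(x)\,dx$, which is entire and not identically zero. For small real $\omega\ne0$, consider $\mathcal K_y^{\tilde\eta}/\mathcal K_y^\eta$ in the first case and $\partial_u\mathcal K_y^\eta/\mathcal K_y^\eta$ in the second. We have shown that this quantity agrees for neighbors. Every nonzero pattern is joined to $(1,\dots,1)$ by a chain of neighbors, so it is the same for all $y\ne0$. Consequently, any ratio of two linear combinations of the $\mathcal K_y$, $y\ne0$, takes equal values at $\eta$ and $\tilde\eta$ in the first case. In the second case it has zero derivative in the direction $u$.

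With $\varepsilon\sim N(0,1)$,
$$\sum_{y:\,y_j=1}\mathcal K_y^\eta(\omega)=e^{i\omega d_j-\nu^2\omega^2/2},\qquad
\sum_{y:\,y_1\ne y_2}\mathcal K_y^\eta(\omega)=-i\omega\,E|d_2+\sqrt2\nu\varepsilon|+O(\omega^2).$$
The second formula holds because $\sum_{y_1\ne y_2}K_y^\eta(x)$ is the probability that $x$ lies between independent $N(0,\nu^2)$ and $N(d_2,\nu^2)$ variables.

Divide each of these sums by the first sum with $j=1$. The ratios are smooth in $(\omega,\eta)$, and we differentiate them at $\omega=0$. We find that the map
$$\eta\mapsto\big(d_2,\dots,d_J,\,E|d_2+\sqrt2\nu\varepsilon|\big)$$
either takes the same value at two points or has a zero directional derivative. Both are impossible, because the $\nu$-derivative of its last coordinate is $2\sqrt2\,\phi\{d_2/(\sqrt2\nu)\}>0$. ∎

We can now define the estimator. Let $\hat\Psi$ be $\Psi$ with $\hat\pi_y$ in place of $\pi_y$, and let $\hat\eta$ be a measurable minimizer of $\|\hat\Psi\|$ over $\mathcal E$. Set
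$$\hat p=\sum_{1\le|y|\le J-1}\int w_{|y|}^{\hat\eta}\,\hat\pi_y.$$
Lemma 3 and the minimizing property give
$$cp|\hat\eta-\eta|\le\|\Psi(\hat\eta)\|\le2\sup_{\tilde\eta}\|\hat\Psi(\tilde\eta)-\Psi(\tilde\eta)\|.\tag{2.7}$$
Lemma 2 gives
$$|\hat p-p|\le\sum_{1\le|y|\le J-1}\sup_{\tilde\eta}\Big|\int w_{|y|}^{\tilde\eta}(\hat\pi_y-\pi_y)\Big|+Cp|\hat\eta-\eta|.$$
All the weights are admissible, so (2.5) proves the three upper bounds of Theorem 1. When $\kappa>1$, the estimator does not use $\sigma$ or $M$.

### 2.5. The logit link

Let $F=\Lambda$ and retain only the first two questions. Put $r=2s^2/(2s^2+\sigma^2)$, $h=N^{-r/2}$ and $L=\log N$. Let $\mu=\pi_{10}+\pi_{11}$, $\hat\mu=\hat\pi_{10}+\hat\pi_{11}$ and $a=\alpha_2-\alpha_1$.

We first estimate $\nu$. With $\tau(a)=a/(1-e^{-a})$ and $\tau(0)=1$,
$$\Lambda(u+a)\{1-\Lambda(u)\}=e^a\Lambda(u)\{1-\Lambda(u+a)\}=\tau(a)\int_0^1\Lambda'(u+at)\,dt.$$
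Hence $\pi_{01}(x)=e^a\pi_{10}(x)=\tau(a)\int_0^\nu\mu'(x+at)\,dt$. Fix a smooth probability density $\psi$ supported on $[-1,0]$, and let
$$\ell(t)=\int\psi(x)\mu'(x+t)\,dx=-\int\psi'(x-t)\mu(x)\,dx.$$
For $(\tilde a,\tilde\nu)\in[-2A,2A]\times[1/\bar s,1/s]$, define
$$\Psi_1=\int\psi\,(\pi_{01}-e^{\tilde a}\pi_{10}),\qquad
\Psi_2=\int\psi\,\pi_{01}-\tau(\tilde a)\int_0^{\tilde\nu}\ell(\tilde at)\,dt.$$
Both vanish at $(a,\nu)$.

By (C2), $G$ gives mass at least $1/2$ to a fixed compact interval. Thus $\int\psi\pi_{10}\ge cp$, and on bounded sets $cp\le\ell\le Cp$ and $|\ell'|\le Cp$. It follows that
$$|\Psi_1|\ge cp|\tilde a-a|,\qquad|\Psi_2|\ge cp|\tilde\nu-\nu|-Cp|\tilde a-a|.$$
So $\max(|\Psi_1|,|\Psi_2|)\ge cp|\tilde\nu-\nu|$. Both $\Psi_1$ and $\Psi_2$ are integrals of the $\pi_y$ against smooth weights supported in a fixed compact set. Let $(\hat a,\hat\nu)$ minimize the sample version of this maximum. Lemma 1 and the argument for (2.7) give
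$$E\,p^2(\hat\nu-\nu)^2\le CN^{-r}.\tag{2.8}$$

Next we use a deconvolution kernel in the sense of Stefanski and Carroll (1990). For fixed $0<\zeta<1/2$, let $\phi_\zeta$ be the $N(0,\zeta^2)$ density and define
$$W_\nu(x)=\frac12\int_{-1}^1\phi_\zeta(x+i\pi\nu t)\,dt.\tag{2.9}$$
This function is real and even. It and each of its derivatives in $(x,\nu)$ are bounded by a polynomial in $|x|$ times $\phi_\zeta(x)$, uniformly for bounded $\nu$. Its Fourier transform is $e^{-\zeta^2\omega^2/2}\sinh(\pi\nu\omega)/(\pi\nu\omega)$. The logistic density with scale $\nu$ has transform $\pi\nu\omega/\sinh(\pi\nu\omega)$. Therefore
$$\int W_\nu(x-B)\mu(x)\,dx=p\,E\,\Phi\{(B-\theta)/\zeta\}.$$

Take $B^2=(\log N)/(1/2+s^2/\sigma^2)$, so that $e^{-s^2B^2/\sigma^2}=N^{-1}e^{B^2/2}=N^{-r}$. Set
$$\hat p=\int W_{\hat\nu}(x-B)\hat\mu(x)\,dx.$$
There are three sources of error.

- By (2.3) with $m=(s\zeta)^{-2}$, the squared difference between $p$ and $pE\Phi\{(B-\theta)/\zeta\}$ is at most $\exp\{CB-s^2B^2/(\sigma^2+s^2\zeta^2)\}$.
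- Since $\mu\le p$, replacing $\nu$ by $\hat\nu$ costs at most $Cp|\hat\nu-\nu|$, which is controlled by (2.8).
- Lemma 1 applies with $e(x)=C(1+|x-B|)\phi_\zeta(x-B)$. Here $V\le N^{-1}\exp[CB+B^2/\{2(1-\zeta^2)\}]$, and the tail integral is smaller than any power of $N$.

Together these give $R_N\le N^{-r+C_0\zeta^2+o(1)}$, where $C_0$ does not depend on $\zeta$. Letting $\zeta\downarrow0$ proves the upper bound of Theorem 2.

## 3. Lower bounds

We start from the normal model and turn a few structural zeros into susceptible subjects whose intercepts are near $-B$, with $B$ large.

Fix $p_0\in(0,1)$ and $\boldsymbol\alpha$, and take $\gamma=s$ and $f=\phi$. Let $g_0$ be the $N(0,\sigma^2)$ density. For $\delta>0$ and a smooth real function $q$ with $\int q=1$, compare $(p_0,g_0)$ with
$$p_1=p_0+\delta,\qquad g_1=(p_0g_0+\delta q)/p_1.$$
In every construction below,
$$\delta\to0,\qquad \delta q/g_0\text{ and its first two derivatives tend to }0\text{ uniformly}.\tag{3.1}$$
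Then $g_1/g_0\to1$ and $(\log g_1)''\to-\sigma^{-2}$ uniformly. Since $2\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$ and $M\ge2$, both models eventually satisfy (C2). They also belong to the smaller class described after Theorem 2.

Let $\pi_y$ refer to the model $(p_0,g_0)$, and write
$$Q_y(u)=\prod_jF(\alpha_j+u)^{y_j}\{1-F(\alpha_j+u)\}^{1-y_j}.$$
For $y\ne0$, the two conditional probabilities of $y$ differ by $\delta\Delta_y(x)$, where
$$\Delta_y(x)=\int Q_y(sx+b)q(b)\,db.$$
The difference in the zero cell is minus the sum of the others, and $\pi_0\ge1-p_0$. So the $\chi^2$ divergence for one subject is at most $C\delta^2\mathcal I$, where
$$\mathcal I=\sum_{y\ne0}\int\frac{\Delta_y(x)^2}{\pi_y(x)}\phi(x)\,dx.$$

If two laws have Kullback–Leibler divergence at most $C$, every test between them has an error probability of at least $e^{-C}/4$ [Tsybakov (2009), Theorem 2.2]. That divergence is additive over subjects and is bounded by the $\chi^2$ divergence. Hence
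$$N\delta^2\mathcal I\le C\quad\Longrightarrow\quad R_N\ge c\delta^2.\tag{3.2}$$
The choice $q=g_0$ and $\delta=N^{-1/2}$ gives $\mathcal I\le p_0^{-2}$. This proves the lower bound in Theorem 1(a).

### 3.1. The probit link

With $\psi$ as in Section 2.5, take
$$q(b)=\psi(b+B),\qquad\delta=\exp\{-(B+2)^2/(2\sigma^2)\}.$$
The support of $q$ lies in $[-B-1,-B]$, so (3.1) holds as $B\to\infty$. Let $\bar\alpha=\max_j\alpha_j$ and $z=sx+\bar\alpha$. Fix $y\ne0$.

Suppose first that $z\le0$. For $u\le0$ we have $\Phi(u-B)\le e^{-B^2/2}\Phi(u)$. Using this for $\Delta_y$, and restricting to $b\in[0,1]$ for $\pi_y$, we get
$$\Delta_y(x)\le e^{-B^2/2}\prod_{j:\,y_j=1}\Phi(sx+\alpha_j),\qquad
\pi_y(x)\ge c\prod_{j:\,y_j=1}\Phi(sx+\alpha_j).$$
This region contributes at most $Ce^{-B^2}$ to $\mathcal I$.

Now suppose that $z>0$. Then $\Delta_y(x)\le\Phi(z-B)\le\exp\{-(B-z)_+^2/2\}$. To bound $\pi_y$ from below, let $m=J-|y|\le J-1$. Restrict $b$ to the interval of length $(1+z)^{-1}$ with left endpoint $-\sigma^2\lambda_mz$. At that endpoint $z+b=z/(1+m\sigma^2)$. On the interval:

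- each "yes" has probability at least $\Phi(-2A)$;
- each "no" has probability at least $\Phi(-z-b)\ge c(1+z)^{-1}\exp[-z^2/\{2(1+m\sigma^2)^2\}]$;
- $g_0(b)\ge c\exp(-\sigma^2\lambda_m^2z^2/2)$.

Since $m/(1+m\sigma^2)^2+\sigma^2\lambda_m^2=\lambda_m\le\kappa/s^2$, we obtain
$$\pi_y(x)\ge c(1+z)^{-J}\exp\{-\kappa z^2/(2s^2)\}.$$
Substituting $x=(z-\bar\alpha)/s$ in $\phi(x)$ now gives
$$\mathcal I\le Ce^{-B^2}+C\int_0^\infty(1+z)^J\exp\Big\{-(B-z)_+^2-\frac{1-\kappa}{2s^2}z^2+\frac{\bar\alpha z}{s^2}\Big\}\,dz.\tag{3.3}$$

If $\kappa<1$, the minimum of $(B-z)_+^2+(1-\kappa)z^2/(2s^2)$ is $\rho B^2$. Splitting the integral at $z=B$ gives $\mathcal I\le\exp(-\rho B^2+CB)$. Thus (3.2) applies with
$$B=\Big(\frac{\log N}{\sigma^{-2}+\rho}\Big)^{1/2}+C'$$
for a sufficiently large constant $C'$. Then $\delta^2\ge N^{-1/(1+\rho\sigma^2)}e^{-C\sqrt{\log N}}$, which proves part (c).

If $\kappa=1$, take $\alpha_j=-A$ for all $j$. Splitting (3.3) at $z=B/2$ gives $\mathcal I\le e^{-cB}$ for large $B$. Choose $B$ to solve $N\delta^2=e^{cB}$. Then $B\sim\sigma\sqrt{\log N}$, and (3.2) proves part (b). This completes the proof of Theorem 1. ∎

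The argument for part (c) also applies when $J=1$, with $\kappa=0$. A single response therefore never gives the root-$N$ rate.

### 3.2. The logit link

The logistic c.d.f. has exponential tails, so a positive bump near $-B$ would be detected at ordinary covariate values. We use an oscillating perturbation to cancel those tails. Fix $0<\zeta<\min(\sigma,1/2)$, and with $W_1$ from (2.9) take
$$q(b)=W_1(b+B),\qquad\delta=\exp\Big\{-\frac{(B+1)^2}{2(\sigma^2-\zeta^2)}\Big\}.$$
Completing the square shows that $q/g_0$ and its first two derivatives are bounded by $C(1+B)^2\exp[B^2/\{2(\sigma^2-\zeta^2)\}]$. So (3.1) holds.

For complex $z$, let $T(z)=\Phi\{-(z+B)/\zeta\}$. Then $q(b)=\{T(b-i\pi)-T(b+i\pi)\}/(2\pi i)$. The function $Q_y$ is meromorphic with period $2\pi i$, so
$$\Delta_y(x)=\frac1{2\pi i}\Big(\int_{\mathbb R-i\pi}-\int_{\mathbb R+i\pi}\Big)Q_y(sx+z+i\pi)\,T(z)\,dz.$$

In the strip $|\operatorname{Im}z|\le\pi$, the only poles are at the points $z=-sx-\alpha_j$. The integrand vanishes as $\operatorname{Re}z\to+\infty$ because $T$ does. It vanishes as $\operatorname{Re}z\to-\infty$ because $y\ne0$. By Cauchy's theorem, we may integrate instead around the rectangle
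$$|\operatorname{Re}z+sx|\le A+1,\qquad|\operatorname{Im}z|\le\pi.$$
On its boundary, $|Q_y(sx+z+i\pi)|\le(1-e^{-1})^{-J}$. Also, $|\Phi(u+iv)|\le e^{v^2/2}\Phi(u)$ for real $u$ and $v$. Therefore
$$|\Delta_y(x)|\le C\exp\{-(B-A-1-sx)_+^2/(2\zeta^2)\}.$$

Restricting to $b\in[0,1]$ gives $\pi_y(x)\ge ce^{-Js|x|}$. Hence
$$\mathcal I\le C\int\exp\Big\{-\frac{(B-A-1-sx)_+^2}{\zeta^2}+Js|x|-\frac{x^2}2\Big\}dx\le\exp\Big\{-\frac{B^2}{2s^2+\zeta^2}+CB\Big\}.$$
Condition (3.2) holds with
$$B=\Big\{\frac{\log N}{(\sigma^2-\zeta^2)^{-1}+(2s^2+\zeta^2)^{-1}}\Big\}^{1/2}+C',$$
and it yields $R_N\ge N^{-(2s^2+\zeta^2)/(2s^2+\sigma^2)-o(1)}$. Letting $\zeta\downarrow0$ completes the proof of Theorem 2. ∎

## 4. The simulation design and the dating violence example

The first simulation study of Fulton et al. (2015) has five questions, a standard normal covariate with slope one, and a random intercept with standard deviation $0.5$ or $1.5$. Table 1 evaluates the theorems at these values. Its entries are asymptotic rates, not simulation results.

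**Table 1.** Minimax mean squared error for $p$ with $J=5$ and $s=1$. Factors $N^{o(1)}$ are omitted, except that the rate $N^{-1}$ is exact up to constants.

| $\sigma$ | $\kappa$ | Probit link | Logit link |
|---|---|---|---|
| 0.5 | 2 | $N^{-1}$ | $N^{-8/9}$ |
| 1.5 | 0.4 | between $N^{-52/79}$ and $N^{-4/7}$ | $N^{-8/17}$ |

For the probit link with five questions, the critical value is $\sigma=\sqrt3/2$. At $\sigma=0.5$, normality can be dropped with no loss in rate. Three questions would be enough for this, but two would not. At $\sigma=1.5$ no fixed number of questions is enough, and the lower bound holds at the very values of $p$, $\boldsymbol\alpha$ and $\gamma$ used in the simulation.

The covariates in the NEXT analysis are bounded, and the construction of Section 3.1 covers this case too. Consider a probit random intercept model with any covariates that are independent of $(b,Z)$ and give uniformly bounded linear predictors. Then $\pi_y\ge c$ and $\Delta_y\le\Phi(C-B)$, so $\mathcal I\le\exp(-B^2+CB)$. By (3.2), the minimax mean squared error under (C2) is at least
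$$N^{-1/(1+\sigma^2)}e^{-C\sqrt{\log N}}.$$
At the reported estimate $\hat\sigma_b=1.033$, the worst-case root mean squared error cannot decrease faster than about $N^{-0.24}$. This does not show that the reported $\hat p=0.571$ is wrong. It shows that root-$N$ precision for such data cannot be extended from normal intercepts to all nearly normal ones.

## 5. Discussion

With a Gaussian covariate and a probit link, the root-$N$ rate for the susceptible fraction extends to all sub-Gaussian random intercepts of scale $\sigma$ exactly when $s^2>\sigma^2+1/(J-1)$. The threshold has a simple reading. At a large covariate value $x$, the most likely discordant subjects have a single "yes." Their $J-1$ negative answers occur with probability about $\exp(-\kappa x^2/2)$. Counting these subjects with inverse density weights gives a variance of about $\int\exp\{(1-\kappa)x^2/2\}\,dx$. Lemma 2 shows that no larger cost is needed, and Section 3.1 shows that no other method is root-$N$ when this integral diverges.

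The choice of link matters. Under the logit link, questions beyond the second do not change the exponent, and the root-$N$ rate is never attained. This reverses the familiar ordering for slopes in two-period fixed effects models, where only the logit has positive information [Chamberlain (2010)].

We have not determined the probit exponent below the threshold. The two exponents in Theorem 1(c) both tend to one as $\kappa\uparrow1$, but they differ for each $\kappa<1$. Our upper bounds assume a single subject-level covariate, a constant $p$ and a known link. The estimators were designed to establish rates, and we have not studied their finite-sample behavior. Efficient estimation and confidence intervals above the threshold are left for future work.
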